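# Almost-Perfect Information Is as Hard as Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for learning imperfect-information games pay for every information set, and there are exponentially many of these in the horizon. With one player, informative observations are known to remove this blow-up. We show that with two players they do not. Take a turn-based zero-sum game of perfect information, and suppose that each player independently misses each position with probability $\delta$, for instance $1\%$. We prove that these games are universal: every imperfect-information zero-sum game, even one described by a circuit, can be converted into such a game with polynomially many states and almost the same value. Approximating the value is therefore EXP-complete. This holds although polynomially many episodes suffice for learning, and although the problem takes quasi-polynomial time if both players miss the same positions. The proof introduces a chain of side bets that binds a player to a secret which the game itself has forgotten. We also show that Markov games become universal, exactly and for all horizons at once, when one player sees the state one step late. Their long-run value can then fail to exist.

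## 1 Introduction

The tabular theory of learning two-player zero-sum imperfect-information extensive-form games (IIEFGs) is close to complete. Bai et al. (2022) learn an $\varepsilon$-Nash equilibrium from $\widetilde O((XA+YB)/\varepsilon^2)$ episodes, up to horizon factors, where $X,Y$ count information sets and $A,B$ count actions. Later work settled the dependence on the horizon. But an information set is a whole history, so $X$ and $Y$ are exponential in the horizon even when the game has few underlying states. Bai et al. end by asking how large games can be learned efficiently.

For a single agent, the main answer is to assume that observations are informative about the state. An observable POMDP can be solved and learned in quasi-polynomial time, because a short window of the past suffices to act well (Golowich et al., 2022, 2023). The statistical part of this theory extends to games (Liu et al., 2022). The computational part has been extended when the players share information (Liu and Zhang, 2023), which opponents have no reason to do. This leaves a basic question.

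*Can a zero-sum game be solved efficiently, in terms of its number of states, if each player's own observations are highly informative?*

We answer no, even when each player sees the entire state and the last move $99\%$ of the time. Our results are as follows.

- **Dropped frames are universal (Section 3).** For any $\delta\in(0,1)$, every IIEFG described by a circuit reduces to an explicit perfect-information game whose positions, or *frames*, are missed independently with probability $\delta$. Approximating the value is EXP-complete. Unless $\mathrm{EXP}=\mathrm{PSPACE}$, approximate equilibria cannot even be represented by polynomial-size circuits.
- **The cause is the loss of common knowledge (Section 3.2).** If both players miss the same frames, each has the same observation channel as before, but the game can be solved in quasi-polynomial time.
- **One step of lag is universal (Section 4).** Every partially observable Markov game has exactly the values of a Markov game in which one player sees the state one step late. The convergence theorem of Bewley and Kohlberg (1976) fails under this lag, and the long-run value cannot be approximated by any algorithm.

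| Information structure | Approximating the value |
|---|---|
| Every frame is seen | Polynomial time |
| One player, dropped frames | Quasi-polynomial time (Golowich et al., 2023) |
| Two players, shared drops | Quasi-polynomial time (Proposition 4) |
| Informative *joint* observation | PSPACE-hard (Liu and Zhang, 2023) |
| **Two players, independent drops** | **EXP-complete (Corollary 3)** |
| **One player lags by one step** | **EXP-complete (Corollary 6)** |
| Arbitrary, given by a circuit | EXP-complete (Feige and Kilian, 1997) |

*Table 1: Finite-horizon zero-sum games. Except in the last row, the input lists all states explicitly.*

### 1.1 Related work

**Learning IIEFGs.** Bai et al. (2022) improved the quadratic dependence on $X,Y$ of Kozuno et al. (2021) to a linear one. Fiegel et al. (2023) obtained the optimal horizon factor for known trees, and Zhang (2026) for unknown trees. We ask whether the size of the tree can be replaced by the number of states.

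**Informative observations.** The closest work is Liu and Zhang (2023). They give quasi-polynomial algorithms under observability together with suitable information sharing, and prove PSPACE-hardness without sharing. Their observability condition concerns the joint observation, so it allows an individual player to see almost nothing. In our games each player alone sees almost everything.

**Lag and common knowledge.** Games with information lag go back to Scarf and Shapley (1957). Levy (2012) studies stochastic games in which actions are observed late. Ziliotto (2016) showed that a game with hidden states need not have a limit value. Our chain of bets has the overlapping information structure of the electronic mail game (Rubinstein, 1989).

**Borrowed tools.** We evaluate circuits on secret shares following Goldreich et al. (1987) and Beaver (1991), and we spot-check a transcript as in Condon et al. (1995). That erasures enable secure computation goes back to Kilian (1988). Side bets as an incentive device are familiar from Crémer and McLean (1988). Section 4 uses the line-and-point commitment of Rivest (1999), renewed at each step in the spirit of Kent (1999), and one-time authentication (Wegman and Carter, 1981). The new ingredient in Section 3 is a way to punish a cheater when the rules can keep no lasting secret.

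## 2 Preliminaries

Player 1 maximizes and player 2 minimizes. Both remember everything they have seen and done. A policy maps a player's own history to a distribution over actions. We write $V^{\mu,\nu}$ for the expected payoff and $\mathrm{val}=\max_\mu\min_\nu V^{\mu,\nu}$ for the value. A pair $(\mu,\nu)$ is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE) if
$$\max_{\mu'}V^{\mu',\nu}-\min_{\nu'}V^{\mu,\nu'}\le\varepsilon .$$
A finite zero-sum game with perfect recall can be solved in time polynomial in its tree (Koller and Megiddo, 1992).

**Perfect-information games.** Such a game $\Gamma$ has a horizon $H$, state sets $\mathcal S_1,\dots,\mathcal S_{H+1}$, action sets $\mathcal A_1,\dots,\mathcal A_H$ and an initial distribution. Player 1 moves at odd steps and player 2 at even steps. At step $h$ the mover picks $a_h\in\mathcal A_h$, and then $s_{h+1}\sim p_h(\cdot\mid s_h,a_h)$. The state $s_{h+1}$ records $a_h$. The payoff is a function of $s_{H+1}$ with values in $[0,1]$. The size $N$ of the game is the bit length of these tables.

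**Dropped frames.** We call $s_h$ *frame $h$*. Before move $h$, each player is shown $s_h$ with probability $1-\delta$ and a blank otherwise. The $2H$ drops are decided by independent coins, and a player is not told about the opponent's drops. The final state is shown to both. We write $\mathrm{val}_\delta(\Gamma)$ for the value. Each player's channel is $(1-\delta)$-observable in the sense of Golowich et al. (2023).

**Circuit games.** A circuit game $G$ is a public list of $n$ instructions. Instruction $g$ is one of the following, where $g',g''<g$.

- $\mathsf{coin}$: the bit $z_g$ is drawn uniformly.
- $\mathsf{move}_i$: player $i$ privately chooses the bit $z_g$.
- $\mathsf{nand}(g',g'')$: $z_g=1-z_{g'}z_{g''}$.
- $\mathsf{show}_i(g')$: player $i$ is privately told $z_{g'}$.

The last instruction defines a bit $z_n$, which is the payoff. Any game run by a randomized polynomial-time referee who exchanges private messages with the players has this form. It may have exponentially many hidden states.

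**Proposition 1** (Feige and Kilian, 1997). *For every language in $\mathrm{EXP}$ there is a polynomial-time map from inputs to circuit games such that the value is at least $0.999$ on members and at most $0.001$ on non-members.*

## 3 Dropped frames

### 3.1 Universality and its consequences

**Theorem 2** (Universality of dropped frames). *Given a circuit game $G$ with $n$ instructions and rationals $\delta,\varepsilon\in(0,1)$, one can construct a perfect-information game $\Gamma$ with*
$$|\mathrm{val}_\delta(\Gamma)-\mathrm{val}(G)|\le\varepsilon ,$$
*in time polynomial in the input length, $1/\varepsilon$, $1/\delta$ and $1/(1-\delta)$.*

**Corollary 3** (Solving, learning and representing). *Fix any rational $\delta\in(0,1)$.*

*(a) Distinguishing $\mathrm{val}_\delta\ge0.99$ from $\mathrm{val}_\delta\le0.01$ is EXP-complete. Unconditionally, for some $c>0$, no deterministic algorithm does so in time $O(2^{N^c})$.*

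*(b) Suppose a randomized learner outputs a $0.1$-NE with probability at least $0.9$, and the learner and its output policies run in time $T(N)$. Then every language in $\mathrm{EXP}$ has a bounded-error algorithm with running time $\mathrm{poly}(n,T(\mathrm{poly}(n)))$. In particular, a polynomial $T$ implies $\mathrm{EXP}=\mathrm{BPP}$.*

*(c) If every such game has a $0.1$-NE whose policies are randomized circuits of size $\mathrm{poly}(N)$, then $\mathrm{EXP}=\mathrm{PSPACE}$.*

Part (c) applies to any efficiently evaluable form of function approximation, however it is trained.

**Overview of techniques.** The proof is in Appendix A. The state of $\Gamma$ is small and nearly public, so the hidden state of $G$ must be split between the players' memories. Secure computation can update these shares. It cannot enforce the result: a losing player can lie, and the rules cannot tell which player lied. Indeed, a player who sees a frame knows everything that the rules remember.

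We replace the missing memory by bets. Suppose player 1 once played a sign $w$ and must later repeat it as $w'$. In between, player 1 names numbers $x_h$ and player 2 names numbers $y_h$ on alternate steps. Player 1 receives
$$\sum_h y_h\,(x_{h+1}-x_{h-1}),$$
where the first $x$ is $w$ and the last is $w'$. Each product needs only one step of memory. If player 1 keeps $x_h=w=w'$, the sum is zero whatever player 2 does. If player 2 keeps $y_h=w$, it telescopes to $w(w'-w)$ whatever player 1 does, and this is a fine for lying.

After the first bet, a number counts only if its author missed the current frame. Each player can then bet very rarely, with large stakes, and keep both identities in expectation. The bets therefore almost never reveal anything. Finally, we let player 2 see $w$ with a tiny probability, without player 1 knowing whether she did. The bit stays secret, and lying about it is still unprofitable.

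### 3.2 What stays easy

The obstacle is not statistical. The joint emission matrix of a game with dropped frames contains $(1-\delta)^2I$ as a submatrix. The game is thus weakly revealing, and $\mathrm{poly}(N,1/\varepsilon,1/(1-\delta))$ episodes suffice to learn an $\varepsilon$-NE (Liu et al., 2022).

Nor is the obstacle the amount that either player misses.

**Proposition 4** (Shared drops). *Suppose each frame is dropped for both players with probability $\delta$ and shown to both otherwise. Then the value can be computed within $\varepsilon$ in time $N^{O(\ell)}\mathrm{poly}(1/\varepsilon)$, where $\ell=\lceil\log(2H/\varepsilon)/\log(1/\delta)\rceil$.*

Taking $\delta=1/n$ in Theorem 2 gives hard instances with $\delta\le N^{-c}$ for a constant $c>0$. At this drop rate and constant accuracy, shared drops give a problem in P, while independent drops give an EXP-complete one.

## 4 One step of lag

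The overhead in Theorem 2 grows with the length of the game. For a different small defect of information, one construction works for all horizons.

A *partially observable Markov game* (POMG) has finite sets of states, actions and signals, and a known initial state. At each step the players choose $a^1,a^2$ simultaneously, and the reward is $r(s,a^1,a^2)\in[0,1]$. Then $(s',o^1,o^2)\sim P(\cdot\mid s,a^1,a^2)$, and player $i$ sees only $o^i$. Let $V_H$ be the value for the payoff $\sum_{h\le H}r_h$, and $V^\lambda$ the value for $\sum_h\lambda^{h-1}r_h$.

In a *lagged Markov game*, player 2 knows $s_1,\dots,s_h$ at step $h$, and player 1 knows $s_1,\dots,s_{h-1}$. Unlike in Section 3, the state need not record actions. Players see neither rewards nor each other's actions. Without the lag, backward induction solves the game, and $(1-\lambda)V^\lambda$ converges as $\lambda\to1$ (Bewley and Kohlberg, 1976).

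**Theorem 5** (Universality of lag). *From any POMG $G$ one can construct in polynomial time a lagged Markov game $\widetilde G$, with rewards in $[-1,2]$, such that for all $H\ge1$ and $\lambda\in(0,1)$,*
$$V_{2H}(\widetilde G)=V_H(G),\qquad V^\lambda(\widetilde G)=V^{\lambda^2}(G).$$

**Corollary 6.** *For lagged Markov games:*

*(a) Approximating $V_H$ within $0.1$, with $H$ in unary, is EXP-complete.*

*(b) The limit of $(1-\lambda)V^\lambda$ as $\lambda\to1$ need not exist.*

*(c) No algorithm approximates this limit within $0.1$, even when it is promised to exist.*

**Overview of techniques.** Player 2 carries an encryption of the hidden state, and player 1 carries its key. Player 1 hides the key in a line, and the game stores one random point of that line. The point says nothing about the key. Player 1 must resubmit the line before seeing the point, so he cannot safely change it. The proofs are in Appendix B.

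## 5 Conclusion

In zero-sum games, a small private defect in observation can encode arbitrary imperfect information. Efficient learning in large games therefore needs an assumption beyond informative observations, such as frequent common knowledge of the state.

Our bounds are worst-case, and the polynomial in Theorem 2 is large. We do not know whether games with independently dropped frames always have a long-run value, or how hard they are with a constant number of states per step.

## A Proofs for Section 3

All games built in Sections A.1–A.5 have independently dropped frames. Until the last step, we allow the payoff to be a sum of unobserved rational rewards $r_h(s_h,a_h)$ of either sign. When one player's policy is fixed, we call that player "he" and the opponent "she". We may take her policy to be deterministic.

### A.1 Declaring missed frames

Let $b_h=1$ if the mover misses frame $h$, and $b_h=0$ otherwise. In a *declared game*, the transition and reward at step $h$ may also depend on $b_h$, and $s_{h+1}$ records $(a_h,b_h)$.

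**Lemma A.1.** *A declared game with total reward in $[-R,R]$ can be converted into an undeclared game with the same horizon and value. The numbers of states and actions grow by a constant factor, and each reward changes by at most $8R$.*

*Proof.* Add a fresh uniform sign, the *tag*, to every frame. Add to every action a report in $\{+1,-1,\bot\}$, recorded in the next frame. Run the declared game with $b_h$ replaced by the indicator that the report is $\bot$.

The mover receives a bonus from the opponent: $2R$ if the report equals the tag, $-6R$ if it is the opposite sign, and $0$ if it is $\bot$. The mover also pays a fee of $2R(1-\delta)$. The *truthful* report is the tag if the frame was seen, and $\bot$ otherwise. Truthful reporting has zero expected net bonus. Given the mover's view, any other report lowers the expected bonus by at least $2R$.

Let one player report truthfully and follow an optimal policy of the declared game. Fix the opponent's policy, and let $E$ be the event that she ever reports untruthfully. In the declared game she can imitate this policy until its first untruthful report, by sampling the tags herself. The two plays agree outside $E$. So she gains at most $2R\Pr(E)$ in the original rewards, and she loses at least $2R\Pr(E)$ in bonuses. Each player therefore guarantees the original value. ∎

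### A.2 Contracts

Consider a declared game with a list of $J$ *contracts*. A contract has an owner and two steps $h_0<h_1$ at which the other player moves. It also specifies signs $w=w(s_{h_0})$ and $w'=w'(s_{h_1})$.

Fix $M>0$ and $\rho\in(0,1)$. In the *game with bets*, each action also contains a ticket $\tau_h\in\{0,\pm e_1,\dots,\pm e_J\}\subset\mathbb R^J$. The ticket is recorded in frame $h+1$ and has no other effect on the state. For contract $j$, set
$$\xi_{h_0-1}=w,\qquad \xi_{h_0}=\frac J\rho\,\tau_{h_0}(j),\qquad \xi_h=\frac J\rho\,\frac{b_h}{\delta}\,\tau_h(j)\quad(h_0<h\le h_1),\qquad \xi_{h_1+1}=w'.$$
Its owner receives from the other player
$$B_j=M\sum_{h\in\{h_0,\,h_0+2,\,\dots,\,h_1\}}\xi_h(\xi_{h+1}-\xi_{h-1}).\tag{1}$$
Every product in (1) is a function of the frame, action and declaration of a single step. So the game with bets is again a declared game.

We say a player *holds* $c_1,\dots,c_J\in\{-1,0,1\}$ if two conditions are met.

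- Each $c_j$ is determined by his history up to and including his observation at the opening step $h_0$ of contract $j$.
- At each of his moves he draws a fresh index, equal to each $j\in[J]$ with probability $\rho/J$ and to $0$ otherwise. If he draws $j$ and the current step is at least its $h_0$, he names $c_je_j$. In all other cases he names $0$.

**Lemma A.2** (Contracts). *Fix contract $j$, and suppose one player holds $c=c_j$. Whatever the opponent does:*

*(a) if the holder is not the owner, then $\mathbb E B_j=M\,\mathbb E[c\,(w'-w)]$;*

*(b) if the holder is the owner, then $\mathbb E B_j=M\,\mathbb E[\xi_{h_0}(c-w)+\xi_{h_1}(w'-c)]$.*

*Proof.* Let the holder move at step $h\in[h_0,h_1]$. We claim that
$$\mathbb E[\xi_h\xi_{h\pm1}]=\mathbb E[c\,\xi_{h\pm1}].\tag{2}$$
Let $\mathcal F$ be generated by the play up to and including $s_h$ and by the opponent's observation at step $h$. If $h=h_0$, include $b_h$ as well. Then $c$ and $\xi_{h-1}$ are $\mathcal F$-measurable. Also $\mathbb E[\xi_h\mid\mathcal F]=c$, because the index is fresh and the two players' drops are independent. This gives (2) for $h-1$. It also gives (2) for $h+1$ when $h=h_1$, since $w'$ is then $\mathcal F$-measurable.

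If $h<h_1$, write $\xi_{h+1}=\eta\,b_{h+1}/\delta$. Here $\eta$ is $J/\rho$ times coordinate $j$ of the ticket that the opponent would name on missing frame $h+1$. In that case she learns nothing about move $h$, so $\eta$ is $\mathcal F$-measurable. The bit $b_{h+1}$ has mean $\delta$ and is independent of $(\mathcal F,\xi_h)$. Both sides of (2) therefore equal $\mathbb E[c\eta]$.

For (a), apply (2) to each term of (1) and telescope. For (b), sum by parts:
$$B_j/M=\xi_{h_1}w'-\xi_{h_0}w+\sum_{h\in\{h_0+1,\,h_0+3,\,\dots,\,h_1-1\}}\xi_h(\xi_{h-1}-\xi_{h+1}).$$
By (2), the last sum has expectation $\mathbb E[c(\xi_{h_0}-\xi_{h_1})]$. ∎

### A.3 The base game

We build a declared game from $G$, using integers $K,L$ and a probability $\theta$. Arithmetic on shares is over $\mathbb F_2$.

A player *passes* at a step with only one action. We insert passes to give the turn to the right player and to make the horizon even. To *post* a bit is to keep it in the state for $L$ or $L+1$ consecutive frames while the players pass, ending at an even step. A frame contains only the last action, the last declaration and the items listed below.

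**Phase I: dealing.** For each instruction $g$ there are $K$ attempts. One bit of the state indicates whether an attempt for $g$ has already been selected. An attempt starts at an odd step $h$.

1. At step $h$, player 1 plays a triple of bits $u^1=(\alpha^1,\beta^1,\gamma^1)$.
2. Frame $h+1$ contains $u^1$. Player 2 plays $u^2=(\alpha^2,\beta^2,\gamma^2)$.
3. Frame $h+2$ no longer contains $u^1$. It contains $u^2$, $b_{h+1}$ and
$$m=(\alpha^1+\alpha^2)(\beta^1+\beta^2)+\gamma^1+\gamma^2 .$$
Player 1 passes. A bit $\phi$ is drawn with $\Pr(\phi=1)=\theta^{\,2-b_{h+1}-b_{h+2}}$.
4. Frame $h+3$ contains $m$, $\phi$ and $b_{h+2}$. Player 2 passes.

The attempt is *selected* if it is the first one for $g$ with $\phi=b_{h+3}=1$. Let $f$ be the indicator of selection. The bits $m$ and $f$ are then posted. We write $\alpha^i_g,\beta^i_g,\gamma^i_g,m_g$ for the data of the selected attempt.

**Phase II: evaluation.** The instructions are processed in order. The players announce bits, and each announcement is posted. The rules accept any announcement. The list below defines the *prescribed* announcements and the *shares* $z_g^1,z_g^2$, which are not stored in the state.

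- $\mathsf{coin}$: nothing is announced, and $z^i_g=\alpha^i_g$.
- $\mathsf{move}_i$: player $i$ announces a bit $d$ of his choice. His share is $d+\alpha_g^i$, and the other share is $0$.
- $\mathsf{show}_i(g')$: the other player is to announce her share of $z_{g'}$.
- $\mathsf{nand}(g',g'')$: each player $i$ is to announce $d^i=z^i_{g'}+\alpha^i_g$ and $e^i=z^i_{g''}+\beta^i_g$. With $d=d^1+d^2$ and $e=e^1+e^2$ as actually announced,
$$z_g^i=d\beta_g^i+e\alpha_g^i+\gamma_g^i+\mathbf 1\{i=1\}(1+de+m_g).$$

Put $z_g=z_g^1+z_g^2$. If the announcements at a $\mathsf{nand}$ instruction are as prescribed, then
$$z_g=1+(d+\alpha_g^1+\alpha_g^2)(e+\beta_g^1+\beta_g^2)=1+z_{g'}z_{g''}.$$

The *record* $w\in\{0,1\}^J$ consists of all triple bits and all posted bits, so $J=O(nK)$.

**Tests.** Each prescribed announcement belongs to an instruction $g$ and uses a share from one instruction $g'$. For each such announcement, and each choice of an attempt for $g$ and an attempt for $g'$, define a test. It is $0$ unless both attempts have $f=1$ and the announcement differs from the one prescribed by these attempts. In that case it is $-1$ if the speaker is player 1, and $+1$ if the speaker is player 2.

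For each attempt for instruction $n$, define one more test. It equals $z_n\in\{0,1\}$, computed from that attempt, if $f=1$, and it is $0$ otherwise.

This gives $Q\le5nK^2$ tests $\psi_1,\dots,\psi_Q$, each reading $O(1)$ bits of the record. Call an announcement that differs from the prescribed one an *error*. If every instruction has a selected attempt, then
$$\Psi(w):=\sum_{t=1}^Q\psi_t(w)=z_n-\#\{\text{errors of player 1}\}+\#\{\text{errors of player 2}\}.\tag{3}$$

**Phase III: claims.** A uniform index $t\in[Q]$ is drawn and kept in the state. Each triple bit is owned by the player who played it, and each posted bit is owned by player 1. For $j=1,\dots,J$ in turn, the owner of bit $j$ claims a value $w'_j$. The state retains the claims that $\psi_t$ reads. The only reward is
$$U=Q\,\psi_t(w').$$

**Contracts.** Each record bit has one contract, with the same owner. Here we identify a bit $w$ with the sign $(-1)^w$. For a triple bit, $h_0$ is the step after it was played. For a posted bit, $h_0$ is the last step of its posting. The step $h_1$ is the one after the claim. The non-owner moves at both steps, as required.

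The horizon is $H=O(JL)$. With bets, there are $O(JQ)$ states and $O(J)$ actions per step.

### A.4 The honest policy

Fix a player $i$. Let $\sigma=1$ if $i=1$, and $\sigma=-1$ if $i=2$. His *honest policy* is as follows.

- He plays independent uniform triples.
- He reads each posted bit from the frames of its posting, and takes it to be $0$ if he missed them all.
- He makes the prescribed announcements and runs an optimal policy of $G$. At $\mathsf{show}_i$ he feeds it the sum of the two shares. At $\mathsf{move}_i$ he announces its move plus $\alpha_g^i$.
- For each bit he owns, he holds and claims the value that he played or read.
- For a bit he does not own, he holds its sign if he saw it, and holds $0$ otherwise. "Saw" refers to frame $h_0$ for a triple bit, and to any frame of the posting for a posted bit.

Let $F$ be the number of the opponent's bits that he saw and that she claims falsely. We first study the base game, without bets, against a fixed deterministic opponent.

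For each instruction $g$ with a selected attempt, let $\zeta_g$ indicate that he saw her triple in that attempt. Let $\mathcal C$ list all the bits $\phi$ and all drop indicators other than the $\zeta_g$. It determines which attempts are selected. The pair $(\mathcal C,\zeta)$ is independent of his private coins and of $t$. Seeing a triple multiplies the probability of $\phi=1$ by $\theta$, so Bayes' rule gives
$$\Pr(\zeta_g=1\mid\mathcal C)=\frac{\theta(1-\delta)}{\theta(1-\delta)+\delta}\ge\theta(1-\delta).\tag{4}$$

Call $\mathcal C$ *good* if every instruction has a selected attempt, she missed his triple in every selected attempt, and he saw a frame of every posting. Each attempt independently has $\phi=b_{h+3}=1$ with probability at least $\delta^3$. The probability that she sees his triple in a given attempt and that $\phi=1$ is at most $\theta$. Hence
$$\Pr(\mathcal C\text{ is not good})\le\kappa:=n(1-\delta^3)^K+nK\theta+J\delta^L.\tag{5}$$

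**Lemma A.3** (Simulation). *For every good $\mathcal C$, we have $\mathbb E[\sigma\Psi(w)\mid\mathcal C]\ge\sigma\,\mathrm{val}(G)$.*

*Proof.* Condition also on his triples in unselected attempts. His selected triples remain independent and uniform. In Phase I, her view depends on them only through the bits $m_g$. Her selected triple for $g$ is a function of $m_1,\dots,m_{g-1}$. Since $m_g$ contains the summand $\gamma^i_g$, the map
$$(\alpha_g^i,\beta_g^i,\gamma_g^i)_{g\le n}\mapsto(\alpha_g^i,\beta_g^i,m_g)_{g\le n}$$
is a bijection. Now condition on all the $m_g$. This fixes her triples and leaves all $\alpha^i_g,\beta^i_g$ independent and uniform.

Consider Phase II up to her first error. Everything computed before instruction $g$ is a function of the coins of his policy for $G$ and of $(\alpha^i_{g'},\beta^i_{g'})_{g'<g}$. So $\alpha^i_g$ and $\beta^i_g$ are fresh at instruction $g$, and the following statements hold.

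- At $\mathsf{coin}$, the bit $z_g$ is fresh and uniform, and she sees nothing.
- At his moves and at $\mathsf{nand}$, the bit $z_g$ is as in $G$, and his announcements are fresh uniform bits.
- At her moves, $z_g$ is a function of her view.
- When a bit is shown to him, he receives its correct value.
- When a bit is shown to her, his announcement is that bit plus her own share.

She can therefore generate her whole view while playing $G$, using private coins for the uniform announcements. This defines a policy of $G$, which we continue arbitrarily after her first error. Let $Z\in\{0,1\}$ be the payoff of the coupled play of $G$. Then $\mathbb E[\sigma Z]\ge\sigma\,\mathrm{val}(G)$.

He makes no errors. If she makes none, (3) gives $\Psi=Z$. If she makes one, (3) gives $\Psi\ge1$ when $i=1$, and $\Psi\le0$ when $i=2$. In every case $\sigma\Psi\ge\sigma Z$. ∎

**Lemma A.4** (False claims do not pay). *If $M=Q/(\theta(1-\delta))$, then in the base game*
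$$\mathbb E[\sigma U+2MF]\ge\sigma\,\mathrm{val}(G)-(Q+1)\kappa .$$

*Proof.* Fix a good $\mathcal C$. Each $\zeta_g$ is recorded in exactly one frame, and she missed that frame. For $i=1$ it is frame $h+3$, which she missed because the attempt was selected. For $i=2$ it is frame $h+2$, which contains his triple and which she missed because $\mathcal C$ is good. His own actions in the base game do not depend on $\zeta$. So $(w,w',t)$ is independent of $\zeta$ given $\mathcal C$.

Let $D$ be the event that she falsely claims a posted bit or a triple bit of a selected attempt. He saw every posted bit. Applying (4) to her first such false claim gives
$$\mathbb E[F\mid\mathcal C]\ge\theta(1-\delta)\Pr(D\mid\mathcal C).$$
His own claims are true, and a test with correct flags $f$ does not depend on unselected triples. So $\psi_t(w')=\psi_t(w)$ outside $D$, and
$$\sigma U\ge\sigma Q\psi_t(w)-2Q\,\mathbf 1_D .$$
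The index $t$ is uniform and independent of $(w,\mathcal C)$. By the choice of $M$ and Lemma A.3,
$$\mathbb E[\sigma U+2MF\mid\mathcal C]\ge\mathbb E[\sigma\Psi(w)\mid\mathcal C]\ge\sigma\,\mathrm{val}(G).$$
If $\mathcal C$ is not good, we still have $\sigma U+2MF\ge-Q$. Now apply (5). ∎

### A.5 Proof of Theorem 2

**Adding the bets.** Let player $i$ use the honest policy in the game with bets, ignoring her tickets. Fix any deterministic opponent.

On her contracts he holds either $0$ or the true sign. By Lemma A.2(a), his expected income from them is exactly $2M\,\mathbb EF$.

On each of his own contracts he has $w'=c$, and $c\ne w$ only if he missed a whole posting. Since $|\xi_{h_0}|\le J/\rho$, Lemma A.2(b) bounds his total expected loss on them by $2MJ^2\delta^L/\rho$.

Define an opponent in the base game who runs her policy as if all his tickets were $0$. The two plays agree unless he names a nonzero ticket, which has probability at most $H\rho$. The variable $\sigma U+2MF$ lies in an interval of length $2Q+2MJ$. By Lemma A.4, his expected total income is at least $\sigma\,\mathrm{val}(G)-\Delta$, where
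$$\Delta=(Q+1)\big[n(1-\delta^3)^K+nK\theta+J\delta^L\big]+H\rho\,(2Q+2MJ)+\frac{2MJ^2\delta^L}{\rho}.$$
This holds for both players. So the value of the game with bets is within $\Delta$ of $\mathrm{val}(G)$.

**Choosing the parameters.** Let $\varepsilon'=\varepsilon/6$, and choose the parameters in the following order.

1. Choose $K$ with $(5nK^2+1)\,n\,(1-\delta^3)^K\le\varepsilon'$. This fixes $Q$ and $J$.
2. Set $\theta=\varepsilon'/((Q+1)nK)$. This fixes $M$.
3. As a function of $L$, set $\rho=\varepsilon'/(H(2Q+2MJ))$.
4. Since $H=O(JL)$, each of the two remaining terms is at most $L\delta^L$ times a factor that is already fixed. Choose $L$ so that both are at most $\varepsilon'$.

Then $\Delta\le5\varepsilon'$. All of $K,L,M,1/\theta,1/\rho$ can be taken polynomial in $n$, $1/\varepsilon$, $1/\delta$ and $1/(1-\delta)$. Lemma A.1 now gives an undeclared game $\Gamma_0$ of polynomial size. It has even horizon $H$, rewards bounded in absolute value by a polynomially large $R_0$, and a value $v$ with $|v-\mathrm{val}(G)|\le5\varepsilon'$.

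**Bounding the payoff.** The game $\Gamma$ plays $T=\lceil(HR_0/\varepsilon')^2\rceil$ copies of $\Gamma_0$ in sequence. Its state also contains the last action, a counter, and a bit saying whether the current copy has been *scored*.

At step $h$ of a copy that has not been scored, the copy is scored with probability $1/(H-h+1)$. Scoring adds a random sign of mean $r_h/R_0$ to the counter. The scoring step is thus uniform on $[H]$. If $C$ is the final counter, the payoff is $HR_0C/T$, clipped to $[0,1]$.

Let player 1 use an optimal policy of $\Gamma_0$ afresh in every copy. Given the earlier copies, the opponent's behavior up to scoring is that of a policy of $\Gamma_0$. So each increment has conditional mean at least $v/(HR_0)$. Consequently $HR_0C/T\ge v+W$, where $W$ is an average of martingale differences and
$$\mathbb EW^2\le (HR_0)^2/T\le\varepsilon'^2 .$$
Clipping is monotone and $1$-Lipschitz, so player 1 guarantees $\mathrm{val}(G)-6\varepsilon'$. In the same way, player 2 guarantees $\mathrm{val}(G)+6\varepsilon'$. ∎

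### A.6 Proof of Corollary 3

(a) Hardness follows from Proposition 1 and Theorem 2 with $\varepsilon=0.009$. For membership, unfold the game into a perfect-recall tree of size $2^{\mathrm{poly}(N)}$ and solve it. For the time bound, apply the reduction to a language in $\mathrm{EXP}\setminus\mathrm{DTIME}(2^n)$, which exists by the time hierarchy theorem.

(b) The payoff of a $0.1$-NE is within $0.1$ of the value. Construct the game from (a), run the learner on simulated episodes, and play its output policies against each other a constant number of times. This separates the two cases with bounded error.

(c) Restrict both players to circuits of the assumed size. The restricted max-min payoff is within $0.1$ of the value. It can be computed in polynomial space by enumerating circuits, coins and trajectories. Now apply (a). ∎

### A.7 Proof of Proposition 4

Modify the game so that a frame is always shown after $\ell$ consecutive drops. This changes the payoff of any pair of policies by at most $H\delta^\ell\le\varepsilon/2$.

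Define $W_h(s)$ by backward induction, with $W_{H+1}$ equal to the final payoff. Let $W_h(s)$ be the value of the block game that starts with $s_h=s$ shown to both players and ends at the next shown frame $s_{h'}$, with payoff $W_{h'}(s_{h'})$. One further block starts from the initial distribution.

Both players know when each block starts and in which state. By playing optimally in every block, each guarantees the value of the initial block, which is therefore the value of the modified game. Every block is a perfect-recall game of size $N^{O(\ell)}$. Solve the blocks in reverse order, rounding each value to precision $\varepsilon/(2H+2)$. The rounding errors add up to at most $\varepsilon/2$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 5

After each step of $G$, insert an idle step that ignores the actions, gives reward $0$ and sends constant signals. Call the result $G_2$. Its state set $\mathcal S$ includes the parity of the step. Then $V_{2H}(G_2)=V_H(G)$ and $V^\lambda(G_2)=V^{\lambda^2}(G)$. We simulate $G_2$ step for step.

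**Construction.** Choose a prime $q>3|\mathcal S|$ of polynomial size that is at least the size of each signal set. Identify the states and the signals with elements of $\mathbb F_q$.

A *seal* is a pair $(k,d)$, consisting of a key $k=(\alpha,\beta)\in\mathbb F_q^*\times\mathbb F_q$ and a direction $d\in\mathbb F_q^2$.

- An action of player 1 consists of $a^1$, an old seal $(k,d)$, a new seal $(k',d')$ with $k'=(\alpha',\beta')$, and a pad $\pi^1\in\mathbb F_q$.
- An action of player 2 consists of $a^2$, a ciphertext $c\in\mathbb F_q$, and a pad $\pi^2\in\mathbb F_q^2$.

There are a start state and two absorbing states. Every other state is a tuple whose first two entries are $x\in\mathbb F_q^*$ and $y\in\mathbb F_q^2$. From such a state the game proceeds as follows.

1. If $k+xd\ne y$, the game is absorbed, with reward $-1$ now and at every later step.
2. Otherwise let $s=(c-\beta)/\alpha$. If $s\notin\mathcal S$, the game is absorbed, with reward $2$ now and at every later step.
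3. Otherwise the reward is $r(s,a^1,a^2)$. Draw $(s',o^1,o^2)\sim P(\cdot\mid s,a^1,a^2)$ and a uniform $x'\in\mathbb F_q^*$. The next state is
$$\big(x',\ \ k'+x'd',\ \ o^1+\pi^1,\ \ (o^2,\ \alpha's'+\beta')+\pi^2\big).$$

At the start state, only rule 3 is applied, with $s$ equal to the initial state of $G_2$. The construction has polynomial size.

**Honest policies.** An honest player uses fresh uniform pads and follows an optimal policy of $G$ on the decoded signals. Player 1 also draws uniform new seals, and always submits his previous new seal as the old one. The idle steps ensure that he receives each signal before he needs it. Player 2 submits the ciphertext that she decodes from the current state. Any other choice of old seal or ciphertext is a *misreport*.

**Player 1 is honest.** Before player 2's first misreport, both checks pass and the decoded states follow $G_2$. Each new state gives her $o^2$ and four other items: $x'$, $k'+x'd'$, $o^1+\pi^1$ and $\alpha's'+\beta'$. Since $x'\ne0$ and $d',\pi^1,\beta'$ are fresh and uniform, these four items are uniform and jointly independent of $\alpha'$ and of the play of $G_2$ so far. So she is following a policy of $G_2$, and the current $\alpha$ is uniform given her view.

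If she changes the ciphertext by $z\ne0$, the decoded state is $s+z/\alpha$, which is uniform on $\mathbb F_q\setminus\{s\}$. It lies in $\mathcal S$ with probability $(|\mathcal S|-1)/(q-1)\le1/3$. So every reward from her first misreport onward has conditional expectation at least $\frac23\cdot2+\frac13\cdot(-1)=1$. This is at least any reward of $G_2$. Hence player 1 guarantees the value of $G_2$, under both payoff criteria.

**Player 2 is honest.** Before player 1's first misreport, the decoded states again follow $G_2$. Apart from his signals, he sees only past points of his own lines and entries masked by her pads. He can generate these himself, so he is following a policy of $G_2$.

Because of the lag, the current $x$ is uniform given his view. Two distinct seals give the same point $k+xd$ for at most one $x$. So his first misreport passes rule 1 with probability at most $1/(q-1)\le1/3$. Every reward from then on has conditional expectation at most $\frac23\cdot(-1)+\frac13\cdot2=0$. This is at most any reward of $G_2$. Hence player 2 also guarantees the value of $G_2$. ∎

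### B.2 Proof of Corollary 6

(a) A game with dropped frames becomes a POMG once the step is included in the state and one initial step draws $s_1$. Hardness follows from Corollary 3(a) and Theorem 5. Membership follows by unfolding the tree.

(b) Theorem 5 gives
$$(1-\lambda)V^\lambda(\widetilde G)=\frac{(1-\lambda^2)V^{\lambda^2}(G)}{1+\lambda}.\tag{6}$$
Ziliotto (2016) constructs a finite POMG whose normalized discounted value does not converge. Apply (6) to that game.

(c) It is undecidable whether a probabilistic finite automaton accepts some word with probability above $0.9$ or accepts every word with probability at most $0.1$, given that one of the two holds (Madani et al., 2003). Let $G$ be the game without signals in which player 1 feeds letters to the automaton and may stop. After stopping, he earns $1$ per step if the word is accepted, and all other rewards are $0$. Its normalized discounted value tends to the supremum of the acceptance probabilities. By (6), the limit for $\widetilde G$ exists and is either above $0.45$ or at most $0.05$. An approximation within $0.1$ would decide which. ∎
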